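# Near-Optimal Online Coresets for Sums of Norms with Adaptive Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an online algorithm that sparsifies a sum of arbitrary seminorms on $\mathbb R^d$ to near-linear size. Each term is weighted or discarded on arrival, and every prefix sum must be approximated to accuracy $\epsilon$ at every point. The algorithm keeps $\tilde O(d\ln\kappa/\epsilon^2)$ terms, where $\kappa$ is a condition number, and runs in polynomial time using only function values. An $\Omega(d\ln\kappa/\epsilon^2)$ lower bound shows that this size is nearly optimal. The guarantee holds even if each term is chosen after seeing all earlier decisions. To our knowledge, no near-linear online bound was known for general norms, and against adaptive streams the known bounds were quadratic in $d$ even for $\ell_1$ row sampling. Our analysis also shows that online Lewis weight sampling retains near-linear size against adaptive streams for every $p\in[1,2]$.

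## 1 Introduction

Many learning objectives are sums of seminorms. The regression loss $\|X_t\theta-y_t\|$, measured in any norm, is a seminorm of $(\theta,-1)$. This covers least absolute deviations, multi-output regression and geometric medians. Group penalties and Lovász extensions of symmetric submodular functions are seminorms as well. A *coreset* is a small weighted subset of the terms that approximates the objective everywhere. Jambulapati et al. (2023) proved that every sum of seminorms on $\mathbb R^d$ has a coreset of size $O(\epsilon^{-2}d\ln(d/\epsilon)\ln^{2.5}d)$.

Their sampling probabilities depend on the entire sum. In the *online* model, the learner must decide irrevocably whether to keep each term, and with what weight, before seeing the next. Near-linear size is known in this model for special losses, such as $\ell_2$ rows (Cohen et al., 2016), $\ell_p$ rows with $p\le 2$ (Woodruff and Yasuda, 2023) and hyperedges (Soma et al., 2024). For general norms, the generic method is sensitivity sampling with a union bound over a net, which is quadratic in $d$.

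The same extra factor of $d$ appears when the stream can react to the learner's decisions, even for $\ell_1$ rows (Braverman et al., 2021; Kenneth-Mordoch and Sapir, 2025). We remove it in both settings at once.

- In Section 3, we give an efficient online algorithm for arbitrary seminorms and adaptive streams. For constant failure probability it keeps $O(\epsilon^{-2}d\ln(d\kappa)L^{3.5})$ terms, where $L$ is logarithmic in $d$, $1/\epsilon$ and $\ln\kappa$. The bound has no separate dependence on the length of the stream.
- In Section 3.3, we show that $\Omega(\epsilon^{-2}d\ln\kappa)$ terms are necessary, even for a stream known in advance.
- In Section 4, we prove that online Lewis weight sampling needs only $\tilde O(\epsilon^{-2}d\ln\kappa)$ rows against adaptive streams, for all $p\in[1,2]$.

**Techniques.** The algorithm maintains a Gaussian distribution. It scores each new seminorm by its Gaussian mean, then adds the seminorm's Gaussian-smoothed Hessian to the precision matrix. Homogeneity makes the score equal to the normalized trace of this update, so a determinant argument bounds the total score.

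For correctness, we condition on failure and select a point where the coreset is inaccurate. We then bound how much a noisy observation of this point reveals about the next sampling decision. The main difficulty is that the geometry of the noise depends on earlier decisions. We handle it by rewriting the total information so that each seminorm is paired only with noise that arrives *after* it was chosen.

**Related work.** Offline $\ell_p$ sampling was developed by Bourgain et al. (1989), Talagrand (1990) and Cohen and Peng (2015), and extended to block norms by Manoj and Ovsiankin (2025). We borrow the decomposition into levels and the use of $K$-convexity from the first two papers. Our geometry is an online relative of the $\ell$-position (Figiel and Tomczak-Jaegermann, 1979), and a similar update appears in recursive variational inference (Lambert et al., 2022). The determinant argument is that of the elliptical potential lemma (Abbasi-Yadkori et al., 2011).

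Merge-and-reduce turns offline coresets into streaming algorithms that tolerate adaptivity (Braverman et al., 2021). It revises earlier decisions, so it does not solve the online problem. Adaptive row sampling for $p=2$, where matrix concentration is available, was also studied by Jiang et al. (2023). Our main interest in Section 4 is $p<2$.

Bounding selection bias by mutual information is due to Russo and Zou (2016). Asadi et al. (2018) combined it with chaining, and Zhou et al. (2022) chained over noisy observations. We use a sequential version, together with the conservation law for directed information of Massey and Massey (2005).

## 2 Preliminary

Fix $p\in[1,2]$. In each round $t=1,\dots,m$, an adversary presents a seminorm $N_t$ on $\mathbb R^d$, and the learner irrevocably chooses a weight $w_t\ge0$. The term is *kept* if $w_t>0$. The adversary is computationally unbounded and sees the entire past, including the learner's internal state.

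**Learning objective.** For a parameter $\mu>0$, define
$$F_t(x)=\mu^p\|x\|_2^p+\sum_{i\le t}N_i(x)^p,\qquad E_t(x)=\sum_{i\le t}(w_i-1)N_i(x)^p .$$
The weights form an *online $\epsilon$-coreset* if
$$|E_t(x)|\le\epsilon F_t(x)\qquad\text{for all }t\le m\text{ and }x\in\mathbb R^d.\tag{1}$$

The regularizer follows Cohen et al. (2016). Suppose that each prefix sum is at least $\mu^p\|x\|_2^p$ on the orthogonal complement of its kernel. Projecting $x$ onto that complement then turns (1) into a purely multiplicative guarantee with error $2\epsilon$.

**Key parameters and notations.** We assume a known $\kappa\ge2$ such that $F_m(x)\le(\kappa\mu\|x\|_2)^p$ for all $x$ and every stream the adversary may produce. By rescaling, we take $\mu=1$. For $\epsilon,\delta\in(0,1)$, let
$$\Lambda=10d\ln(d\kappa),\qquad L=\ln(\Lambda/\epsilon).$$
We write $\|x\|_A^2=x^\top Ax$ and $u_+=\max\{u,0\}$, and $z$ denotes a standard Gaussian vector. Constants in $O(\cdot)$ are absolute. The notation $\tilde O(\cdot)$ hides powers of $L$ and $\ln(1/\delta)$.

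## 3 An Efficient Algorithm for Sums of Norms

Section 3.1 analyzes a general sampling template. Section 3.2 instantiates it for seminorms with $p=1$, and Section 3.3 gives the lower bound.

### 3.1 Sampling with Gaussian Scores

The template calls a *scoring rule*, which returns a number $r_t\ge0$ and a matrix $M_t\succeq0$ in each round.

> **Algorithm 1: Online Sampling with Gaussian Scores**
>
> **Input:** a scoring rule and a parameter $\beta\ge1$.
>
> **Initialize:** $A_0=M_0=I_d/d$.
>
> **For** $t=1,\dots,m$:
> 1. Receive $N_t$ and obtain $(r_t,M_t)$ from the scoring rule.
> 2. Set $\tau_t=\min\{1,r_t^p\}$, $q_t=\min\{1,\beta\tau_t\}$ and $A_t=A_{t-1}+M_t$.
> 3. Draw $\xi_t\sim\mathrm{Bernoulli}(q_t)$. Set $w_t=1/q_t$ if $\xi_t=1$, and $w_t=0$ otherwise.

**Analysis.** Fix a deterministic adversary, so that $N_t,r_t,M_t,A_t,q_t$ are functions of $\xi_{<t}$. Let $P$ be the law of $\xi=(\xi_1,\dots,\xi_m)$. A *witness* consists of a law $\rho\ll P$ and a map $\xi\mapsto x(\xi)\in\mathbb R^d$ with $F_m(x)\le1$.

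Given a witness and a noise level $\eta\in(0,1]$, draw $\xi\sim\rho$ and independent standard Gaussian vectors $z_0,\dots,z_m$. Define
$$Z_t=\eta^{-1}M_t^{1/2}x+z_t,\qquad \mathcal I(\eta)=\sum_{t=1}^m I(\xi_t;Z_{0:t}\mid\xi_{<t}),$$
where $I$ denotes mutual information. These observations exist only in the analysis. The next theorem reduces correctness to a bound on $\mathcal I(\eta)$, and is proved in Appendix A.1.

**Theorem 1.** *Suppose that against every deterministic adversary, the scoring rule satisfies:*

1. *$r_t\ge\mathbb E N_t(g)$ for $g\sim\mathcal N(0,A_{t-1}^{-1})$;*
2. *$\sum_t\tau_t\le\Lambda$, and $\|x\|_{A_t}\le2F_t(x)^{1/p}$ for all $t$ and $x$;*
3. *$\mathcal I(\eta)=O(L/\eta^p)$ for every witness and every $\eta\in(0,1]$.*

*Let $\beta=C\epsilon^{-2}L^{c_p}(L+\ln\frac1\delta)$ for a large enough constant $C$, where $c_1=2.5$ and $c_p=4$ for $p>1$. Then against any adaptive adversary, with probability at least $1-2\delta$, Algorithm 1 satisfies (1) and keeps at most $3\beta\Lambda$ terms.*

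Our main tool for checking the third condition is the following representation, which holds for any scoring rule. Its proof is in Appendix A.2.

**Lemma 1.** *For every witness and every $\eta$, there are random vectors $h_0,\dots,h_m$, defined jointly with $\xi$, with the following properties.*

*(a) $2\eta\,\mathcal I(\eta)=\sum_{i=0}^m\mathbb E[x^\top M_ih_i]$, and the term $i=0$ is at most $\sqrt2$.*

*(b) For $i\ge1$ and any convex $\Phi:\mathbb R^d\to[0,\infty)$ determined by $\xi_{<i}$,*
$$\mathbb E\big[\Phi(A_{i-1}^{1/2}h_i)\mid\xi_{<i}\big]\le\mathbb E_z\Phi(z).$$

*(c) With $\bar h_i=\mathbb E[h_i\mid\xi]$, we have $\sum_i\mathbb E\|\bar h_i\|_{M_i}^2\le8\,\mathcal I(\eta)$.*

Part (b) is what handles adaptivity. Any convex test chosen together with $N_i$ sees $h_i$ as no larger than a fresh Gaussian, whatever the adversary does later.

### 3.2 Applying a Smoothed Hessian as the Scoring Rule

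Now let $p=1$, and define
$$\widetilde N_t(u)=N_t(A_{t-1}^{-1/2}u),\qquad a_t=\mathbb E\widetilde N_t(z),\qquad H_t=\mathbb E\big[\widetilde N_t(z)(zz^\top-I_d)\big].$$

> **Algorithm 2: Smoothed Hessian Scores**
>
> 1. Obtain $G_t\succeq0$ with $\|G_t-H_t\|_F\le a_t/\Lambda$.
> 2. Set $r_t=2\operatorname{tr}G_t$ and $\theta_t=1/\max\{1,r_t\}$.
> 3. Return $r_t$ and $M_t=\theta_tA_{t-1}^{1/2}G_tA_{t-1}^{1/2}$.

In the analysis, we let the adversary choose any $G_t$ that meets the requirement of step 1. The proof of Theorem 2 shows how to compute one. We first record the properties of $H_t$.

**Lemma 2.** *We have $H_t\succeq0$ and $\operatorname{tr}H_t=a_t$. Moreover, there is a seminorm $\nu_t$, determined by $\widetilde N_t$, such that for all $u,y$,*
$$u^\top H_ty\le\widetilde N_t(u)\,\nu_t(y),\qquad \nu_t(y)\le\|y\|_2,\qquad \mathbb E\nu_t(z)=O(\ln 2d).$$

*Proof.* The matrix $H_t$ is the Hessian at $0$ of the convex function $y\mapsto\mathbb E\widetilde N_t(y+z)$, so $H_t\succeq0$. Gaussian integration by parts gives $H_t=\mathbb E[\nabla\widetilde N_t(z)z^\top]$. By homogeneity, $z^\top\nabla\widetilde N_t(z)=\widetilde N_t(z)$ almost everywhere, which gives the trace.

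Let $K=\{y:u^\top y\le\widetilde N_t(u)\text{ for all }u\}$. Its gauge $\|\cdot\|_K$ is a norm on its span, and $\nabla\widetilde N_t(z)\in K$ almost surely. Set
$$\nu_t(y)=\|H_ty\|_K=\big\|\mathbb E[\nabla\widetilde N_t(z)\,z^\top y]\big\|_K .$$
The first inequality follows from the definition of $K$. The second follows from $\nu_t(y)\le\mathbb E|z^\top y|$. The third is Pisier's inequality (Lemma 7) applied to $\nabla\widetilde N_t$. ∎

**Lemma 3.** *Algorithm 2 satisfies conditions 1 and 2 of Theorem 1.*

*Proof.* We have $|\operatorname{tr}G_t-a_t|\le\sqrt d\,a_t/\Lambda\le a_t/2$. Thus $r_t\ge a_t$, which is condition 1. It follows that $\theta_ta_t\le\theta_tr_t=\tau_t$, so Lemma 2 gives
$$\|x\|_{A_t}^2\le(1+\tau_t/\Lambda)\|x\|_{A_{t-1}}^2+N_t(x)\|x\|_{A_{t-1}} .$$
Hence $\|x\|_{A_t}\le(1+\frac{\tau_t}{2\Lambda})\|x\|_{A_{t-1}}+\frac12N_t(x)$. With $S_t=\sum_{i\le t}\tau_i$, induction yields
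$$\|x\|_{A_t}\le e^{S_t/(2\Lambda)}F_t(x).\tag{2}$$

In particular, $A_t\preceq e^{S_t/\Lambda}\kappa^2I_d$. On the other hand,
$$\frac{\det A_t}{\det A_{t-1}}=\det(I_d+\theta_tG_t)\ge1+\frac{\tau_t}2\ge e^{0.4\tau_t}.$$
Comparing determinants gives $0.4S_t\le dS_t/\Lambda+2d\ln(d\kappa)\le0.15S_t+0.2\Lambda$. So $S_t\le\Lambda$, and (2) gives the rest of condition 2. ∎

**Lemma 4.** *Algorithm 2 satisfies $\mathcal I(\eta)=O(L/\eta)$.*

*Proof.* By Lemma 2 and Gaussian concentration (Lemma 6), there is $\lambda_0=O(L)$ such that $\mathbb E(\nu_i(z)-\lambda_0)_+\le1/\Lambda$ for every $i$.

Fix $i\ge1$, and let $u=A_{i-1}^{1/2}x$ and $y=A_{i-1}^{1/2}h_i$. Lemma 3 gives $\|u\|_2\le2$, so Lemma 6 gives $\theta_iN_i(x)\le4\theta_ia_i\le4\tau_i$. Therefore
$$\begin{aligned}
x^\top M_ih_i&=\theta_iu^\top H_iy+\theta_iu^\top(G_i-H_i)y\\
&\le\lambda_0N_i(x)+4\tau_i(\nu_i(y)-\lambda_0)_++2\theta_i\|(G_i-H_i)y\|_2 .
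\end{aligned}$$

The last two terms are convex functions of $y$ determined by $\xi_{<i}$. By Lemma 1(b), their conditional expectations add up to at most
$$4\tau_i/\Lambda+2\theta_i\|G_i-H_i\|_F\le6\tau_i/\Lambda .$$
Since $\sum_iN_i(x)\le1$ and $\sum_i\tau_i\le\Lambda$, Lemma 1(a) gives $2\eta\,\mathcal I(\eta)\le\sqrt2+\lambda_0+6$. ∎

These lemmas give our main result.

**Theorem 2.** *Let $p=1$. For any adaptive stream of seminorms, with probability at least $1-3\delta$, Algorithm 1 with the scores of Algorithm 2 produces an online $\epsilon$-coreset of size*
$$O\!\left(\frac{d\ln(d\kappa)}{\epsilon^2}\,L^{2.5}\Big(L+\ln\frac1\delta\Big)\right).$$
*Round $t$ uses $O(d^2\Lambda^2\ln\frac{2dt}\delta)$ evaluations of $N_t$ and polynomially many arithmetic operations. Between rounds, the algorithm stores only the coreset, a counter and one $d\times d$ matrix.*

*Proof.* Given accurate matrices $G_t$, the guarantee follows from Theorem 1 and Lemmas 3 and 4.

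By Lemma 6, $\mathbb E\widetilde N_t(z)^4=O(a_t^4)$. By Cauchy–Schwarz, each entry of $\widetilde N_t(z)(zz^\top-I_d)$ has second moment $O(a_t^2)$. With the stated number of fresh samples, median-of-means estimates all entries to within $a_t/(d\Lambda)$, except with probability $\delta/(2t^2)$. Projecting onto the positive semidefinite cone does not increase the Frobenius error, and yields $G_t$.

For the analysis, regard these samples as the adversary's own randomness. From the first inaccurate estimate onward, replace $N_t$ and $G_t$ by zero. The result is a valid adversary, and its run differs from the true one with probability at most $\delta$. ∎

**Corollary 3.** *Let $f_1,\dots,f_m:2^{[d]}\to\{0,\dots,U\}$ be adaptively chosen symmetric submodular functions with $f_t(\emptyset)=0$. With high probability, an efficient online algorithm keeps $\tilde O(d\ln(dmU)/\epsilon^2)$ of them and preserves every prefix sum on every set within a factor $1\pm2\epsilon$.*

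*Proof.* The Lovász extension of $f_t$ is a seminorm that agrees with $f_t$ on indicator vectors (see Jambulapati et al., 2023). It is at most $2U\|x\|_2$ and can be evaluated with $d$ queries. Apply Theorem 2 with $\mu=d^{-1/2}$ and $\kappa=1+2mU\sqrt d$. On an indicator vector the regularizer is at most $1$. A prefix sum is either at least $1$, or it is zero and has no error. ∎

### 3.3 Lower Bound

The dependence on $d$, $\epsilon$ and $\ln\kappa$ in Theorem 2 is optimal up to powers of $L$.

**Theorem 4.** *Let $p=1$, $d^{-1/2}\le\epsilon\le1/100$ and $\kappa\ge d^4$. There is a fixed stream for which any weights satisfying (1) have $\Omega(d\ln\kappa/\epsilon^2)$ nonzero entries.*

The proof in Appendix A.3 combines the growing phases of Cohen et al. (2016) with dense bipartite graphs, a standard hard case for cut sparsification (Andoni et al., 2016).

## 4 Adaptive Row Sampling with Online Lewis Weights

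We now take $N_t(x)=|\phi_t^\top x|$ and any $p\in[1,2]$, so that (1) describes an $\ell_p$ subspace embedding. The scoring rule is
$$r_t=\|\phi_t\|_{A_{t-1}^{-1}},\qquad M_t=\min\{1,r_t^p\}\,\frac{\phi_t\phi_t^\top}{r_t^2},\tag{3}$$
with $M_t=0$ if $\phi_t=0$. Up to regularization, the resulting $\tau_t$ are the online Lewis weights that Woodruff and Yasuda (2023) analyzed for oblivious streams.

**Theorem 5.** *For any $p\in[1,2]$ and any adaptive stream of rows, with probability at least $1-2\delta$, Algorithm 1 with the scores (3) produces an online $\epsilon$-coreset of size $O\big(\epsilon^{-2}d\ln(d\kappa)L^4(L+\ln\frac1\delta)\big)$.*

The proof is in Appendix B. It splits the rows according to whether the witness exceeds the noise level on them. Lemma 1(b) handles the rows where it does, and Lemma 1(c) handles the rest.

## 5 Conclusion

For sums of arbitrary norms, irrevocable decisions cost a factor of $\ln\kappa$ in coreset size, and adaptivity costs at most further powers of $L$. The exact power of $L$ remains undetermined, and we have not optimized the number of function evaluations. It would also be useful to extend the analysis to losses that are not homogeneous, such as the Huber loss.

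## A Omitted Details for Section 3

### A.1 Proof of Theorem 1

**Notations.** Let $\mathcal T=\{t:0<q_t<1\}$. For $t\in\mathcal T$ we have $\tau_t=r_t^p$ and $q_t=\beta\tau_t$. Other rounds contribute no error, since either $w_t=1$ or, by condition 1, $N_t=0$. For a sequence $y=(y_t)$, write
$$\mathsf S[y]=\sum_{t\in\mathcal T}(w_t-1)\tau_ty_t=\frac1\beta\sum_{t\in\mathcal T}(\xi_t-q_t)y_t .$$

We first bound the bias that a single noise level can create.

**Lemma 5.** *Fix a witness and $\eta$, and let $Q=\mathcal I(\eta)+\mathrm{KL}(\rho\|P)$. Suppose that each $D_t$ is a function of $(\xi_{<t},Z_{0:t})$, with $|D_t|\le b$ and $\mathbb E\sum_{t\in\mathcal T}\tau_tD_t^2\le\sigma^2$. Then*
$$|\mathbb E\,\mathsf S[D]|\le bQ/\beta+2\sigma\sqrt{Q/\beta}.$$

*Proof.* Let $\hat q_t=\Pr(\xi_t=1\mid\xi_{<t},Z_{0:t})$ when $\xi\sim\rho$. The chain rule gives $\mathbb E\sum_t\mathrm{kl}(\hat q_t,q_t)=Q$, where $\mathrm{kl}$ is the binary relative entropy. For $|\gamma|\le1/b$, the Donsker–Varadhan inequality gives
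$$\gamma(\hat q_t-q_t)D_t\le\mathrm{kl}(\hat q_t,q_t)+q_t(e^{\gamma D_t}-1-\gamma D_t)\le\mathrm{kl}(\hat q_t,q_t)+\gamma^2q_tD_t^2 .$$
Summing over $\mathcal T$ and using both signs of $\gamma$, we get $\beta|\mathbb E\,\mathsf S[D]|\le Q/\gamma+\gamma\beta\sigma^2$ for all $\gamma\in(0,1/b]$. Optimizing over $\gamma$ proves the claim. ∎

*Proof of Theorem 1.* By conditioning on the adversary's randomness, we may assume that it is deterministic. We have $\sum_tq_t\le\beta\Lambda$ and $\mathbb E\exp(\sum_t\xi_t-(e-1)\sum_tq_t)\le1$. So against any adversary,
$$P\Big(\sum_t\xi_t>3\beta\Lambda\Big)\le e^{-\beta\Lambda}\le\delta/2 .$$

**Step 1: constructing a witness.** Modify the adversary so that it sends only zero seminorms after the first violation of (1). The probability of a violation is unchanged, and any violation now persists until time $m$.

Let $\mathcal E$ be the event that (1) fails at time $m$ and at most $3\beta\Lambda$ terms are kept. It suffices to show $P(\mathcal E)\le\delta$, so suppose otherwise. For each $\xi\in\mathcal E$, homogeneity lets us choose $x$ with $F_m(x)=1$ and $|E_m(x)|>\epsilon$.

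Split $\mathcal E$ by the sign of $E_m(x)$, and let $\rho$ be $P$ conditioned on the more likely part. This is a witness, and
$$\mathrm{KL}(\rho\|P)\le\ln(2/\delta),\qquad \Delta:=|\mathbb E E_m(x)|=\mathbb E|E_m(x)|>\epsilon .$$

For $t\in\mathcal T$, let $V_t=N_t/r_t$ and $v_t=V_t(x)$, so that $E_m(x)=\mathsf S[v^p]$. Conditions 1 and 2 and Lemma 6 give $v_t\le2\|x\|_{A_{t-1}}\le4$. With all sums taken over $\mathcal T$, we also have
$$\sum_t\tau_tv_t^p\le1,\qquad\sum_t|w_t-1|\tau_t\le4\Lambda,\qquad\sum_t|w_t-1|\tau_tv_t^p\le2+|E_m(x)|.\tag{4}$$
The last two bounds use $|w_t-1|\le w_t+1$, and the second also uses $w_t\tau_t=\xi_t/\beta$.

**Step 2: splitting into levels.** Let $\ell_0$ be the largest power of two that is at most $\epsilon/(40\Lambda)$. For each of the $O(L)$ levels $\ell\in\{2,1,\frac12,\dots,\ell_0\}$, define
$$\psi_\ell(v)=\big(\min\{\max\{v,\ell\},2\ell\}\big)^p-\ell^p .$$
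This function vanishes on $[0,\ell]$, takes values in $[0,3\ell^p]$, and is $4\ell^{p-1}$-Lipschitz. For $v\in[0,4]$, telescoping gives $0\le v^p-\sum_\ell\psi_\ell(v)\le\ell_0$.

**Step 3: smoothing each level.** Let $g_t\sim\mathcal N(0,A_t^{-1})$. Since $A_t\succeq A_{t-1}$, Jensen's inequality and condition 1 give $\mathbb EV_t(g_t)\le1$. By Lemma 6, there is $\lambda\ge1$ with $\lambda=O(\sqrt L)$ such that
$$\Pr(V_t(g_t)>\lambda)\le\omega:=\frac{\epsilon}{1000\lambda\Lambda}.$$
Let $J=\lceil\log_2(1000/\epsilon)\rceil$. For a level $\ell$ and $j=0,\dots,J$, define
$$\eta_j=\frac{2^{-j}\ell}{2\lambda}\le1,\qquad u_t^{\ell,j}=\mathbb E_{g_t}\psi_\ell\big(V_t(x+\eta_jg_t)\big).$$
Note that $\epsilon\ell/(4000\lambda)\le\eta_J\le\epsilon\ell/1000$.

If $v_t<\ell/2$, then $V_t(x+\eta_jg_t)\le\ell$ unless $V_t(g_t)>\lambda$. Hence
$$v_t<\ell/2\quad\Longrightarrow\quad\psi_\ell(v_t)=0\ \text{ and }\ u_t^{\ell,j}\le3\ell^p\omega\ \text{ for all }j.\tag{5}$$
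If instead $v_t\ge\ell/2$, we use the Lipschitz bound $|\psi_\ell(v_t)-u_t^{\ell,J}|\le4\ell^{p-1}\eta_J\le0.004\,\epsilon\ell^p$.

Since $\sum_\ell\ell^p\le8$ and $\sum_{\ell\le2v_t}\ell^p\le8v_t^p$, the two cases together give
$$\Big|v_t^p-\sum_\ell u_t^{\ell,J}\Big|\le\ell_0+24\omega+0.032\,\epsilon v_t^p .$$
By (4), this approximation changes $\mathbb E\,\mathsf S[v^p]$ by at most $4\Lambda(\ell_0+24\omega)+0.032\,\epsilon(2+\Delta)\le0.3\Delta$. Therefore
$$0.7\Delta\le\sum_\ell\big|\mathbb E\,\mathsf S[u^{\ell,J}]\big|.\tag{6}$$

**Step 4: chaining over noise levels.** Fix $\ell$ and $j$, and take the observations $Z_t$ with $\eta=\eta_j$. The estimate
$$\hat x_t=\eta_jA_t^{-1}\sum_{i=0}^tM_i^{1/2}Z_i$$
is a function of $(\xi_{<t},Z_{0:t})$. Given $\xi$, its law is $\mathcal N(x,\eta_j^2A_t^{-1})$. Define
$$D_t=\begin{cases}\psi_\ell(V_t(\hat x_t)),&j=0,\\[2pt] \psi_\ell(V_t(\hat x_t))-\mathbb E_{g_t}\psi_\ell\big(V_t(\hat x_t+\sqrt3\,\eta_jg_t)\big),&j\ge1.\end{cases}$$
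Because $\eta_j^2+3\eta_j^2=\eta_{j-1}^2$, we have $\mathbb E[D_t\mid\xi]=u_t^{\ell,j}-u_t^{\ell,j-1}$, with the convention $u_t^{\ell,-1}=0$. Also $|D_t|\le b_j$, where $b_0=3\ell^p$ and $b_j=7\ell^{p-1}\eta_j$ for $j\ge1$.

If $v_t<\ell/2$, then (5) and the lower bound on $\eta_J$ give $\mathbb E[|D_t|\mid\xi]\le6\ell^p\omega\le4b_j/\Lambda$. By (4), the values $\tau_t$ of the remaining rounds sum to at most $(2/\ell)^p$. Thus
$$\mathbb E\sum_{t\in\mathcal T}\tau_tD_t^2\le b_j^2\big((2/\ell)^p+4\big)\le20\,b_j^2/\ell^p .$$

Let $\alpha=\epsilon^2/(CL^{c_p})$. Condition 3 and the bound on $\mathrm{KL}(\rho\|P)$ give $Q/\beta=O(\alpha/\eta_j^p)$. Lemma 5 now yields
$$\big|\mathbb E\,\mathsf S[u^{\ell,j}-u^{\ell,j-1}]\big|=\begin{cases}O\big(\lambda^p\alpha+\sqrt{\lambda^p\alpha}\big),&j=0,\\[2pt] O\big((\ell/\eta_j)^{p-1}\alpha+(\eta_j/\ell)^{1-p/2}\sqrt\alpha\big),&j\ge1.\end{cases}$$

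We have $\sum_j(\ell/\eta_j)^{p-1}\le\sum_j\ell/\eta_j=O(\lambda/\epsilon)$. The sum $\sum_j(\eta_j/\ell)^{1-p/2}$ is $O(1)$ for $p=1$ and $O(L)$ in general. With the stated values of $c_p$, summing over $j$ gives
$$\big|\mathbb E\,\mathsf S[u^{\ell,J}]\big|=O\big(\epsilon/(\sqrt C\,L)\big).$$
There are $O(L)$ levels, so the right side of (6) is at most $\epsilon/2$ for large $C$. This contradicts $\Delta>\epsilon$. ∎

### A.2 Proof of Lemma 1

We embed the observations in continuous time. Let $B$ be a standard Brownian motion in $\mathbb R^d$, independent of $\xi$. For $s\in[0,m+1]$, define
$$Z(s)=\frac1\eta\int_0^sM_{\lfloor u\rfloor}^{1/2}x\,du+B(s),\qquad\mathcal G_s=\sigma\big(Z(u):u\le s;\ \xi_i:i\le s-1\big),$$
and let $\bar x(s)=\mathbb E[x\mid\mathcal G_s]$. The matrices $M_t$ and $A_t$ are $\mathcal G_t$-measurable. Since $\xi$ takes finitely many values, $x$ and all these matrices are bounded.

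We identify $Z_t$ with $Z(t+1)-Z(t)$. The Brownian bridges inside the unit intervals are independent of $(\xi,Z_{0:m})$. So replacing $Z_{0:t}$ by the whole path on $[0,t+1]$ does not change $\mathcal I(\eta)$.

**Information as estimation error.** Let $Y_t$ be the path $(Z(t+u)-Z(t))_{u\in[0,1]}$. Reveal $Y_0,Y_1,\xi_1,Y_2,\xi_2,\dots,Y_m,\xi_m$ in this order. With $\mathsf H$ denoting entropy, the chain rule gives
$$\mathsf H(\xi)=\sum_{t=0}^mI(\xi;Y_t\mid\mathcal G_t)+\sum_{t=1}^m\mathsf H(\xi_t\mid\xi_{<t},Y_{0:t}).$$
Compare this with $\mathsf H(\xi)=\sum_t\mathsf H(\xi_t\mid\xi_{<t})$, and apply Lemma 8 conditionally on $\mathcal G_t$. We obtain
$$\mathcal I(\eta)=\sum_{t=0}^mI(\xi;Y_t\mid\mathcal G_t)=\frac1{2\eta^2}\,\mathbb E\int_0^{m+1}\|x-\bar x(s)\|_{M_{\lfloor s\rfloor}}^2\,ds.\tag{7}$$

**Definition of $h_i$.** Consider the innovation process
$$W(s)=Z(s)-\frac1\eta\int_0^sM_{\lfloor u\rfloor}^{1/2}\bar x(u)\,du=B(s)+\frac1\eta\int_0^sM_{\lfloor u\rfloor}^{1/2}(x-\bar x(u))\,du .$$
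The first expression shows that $W$ is adapted to $(\mathcal G_s)$. The second shows that it is a continuous martingale with quadratic variation $sI_d$. By Lévy's characterization, the increment $W_t=W(t+1)-W(t)$ is standard Gaussian and independent of $\mathcal G_t$. Define
$$C_t=A_t^{-1}M_t^{1/2},\qquad h_i=\sum_{t=i}^mC_tW_t .$$
For $t\ge1$, apply the inequality $X\preceq(I_d-X)^{-1}-I_d$ to $X=A_t^{-1/2}M_tA_t^{-1/2}\prec I_d$. This gives
$$C_tC_t^\top\preceq A_{t-1}^{-1}-A_t^{-1}.\tag{8}$$

**Part (a).** Since $\sum_{i=0}^tM_i=A_t$, exchanging sums gives $\sum_iM_ih_i=\sum_tM_t^{1/2}W_t$. As $B$ is independent of $\xi$,
$$\sum_i\mathbb E[x^\top M_ih_i]=\frac1\eta\,\mathbb E\int_0^{m+1}x^\top M_{\lfloor s\rfloor}(x-\bar x(s))\,ds=2\eta\,\mathcal I(\eta).$$
The last equality uses (7) and $\mathbb E[\bar x(s)^\top M_{\lfloor s\rfloor}(x-\bar x(s))]=0$.

By (8) and $C_0C_0^\top=A_0^{-1}$, we have $\mathbb E\|h_0\|_2^2\le2\operatorname{tr}A_0^{-1}=2d^2$. Since $\|x\|_2\le1$ and $M_0=I_d/d$, the term $i=0$ is at most $\sqrt2$.

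**Part (b).** By (8), the random matrix $R=A_{i-1}^{-1}-\sum_{t\ge i}C_tC_t^\top$ is positive semidefinite. For a fixed $y\in\mathbb R^d$, the sequence
$$\exp\Big(\sqrt{-1}\sum_{t=i}^ky^\top C_tW_t+\frac12\sum_{t=i}^k\|C_t^\top y\|_2^2\Big),\qquad k\ge i-1,$$
is a bounded martingale with respect to $(\mathcal G_{k+1})$, and it starts at $1$. So for an independent standard Gaussian vector $z'$,
$$\mathbb E\big[\exp\big(\sqrt{-1}\,y^\top(h_i+R^{1/2}z')\big)\,\big|\,\mathcal G_i\big]=\exp\big(-\tfrac12y^\top A_{i-1}^{-1}y\big).$$
Thus $A_{i-1}^{1/2}(h_i+R^{1/2}z')$ is standard Gaussian given $\mathcal G_i$. Since $\xi_{<i}$ is $\mathcal G_i$-measurable, Jensen's inequality over $z'$ proves (b).

**Part (c).** Let $e_t=\mathbb E[W_t\mid\xi]$. The Brownian part of $W_t$ has mean zero given $\xi$, so Jensen's inequality and (7) give $\sum_t\mathbb E\|e_t\|_2^2\le2\,\mathcal I(\eta)$.

Set $\bar h_{m+1}=0$, so that $A_i(\bar h_i-\bar h_{i+1})=M_i^{1/2}e_i$. Summing by parts as in the proof of Hardy's inequality,
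$$\sum_{i=0}^m\|\bar h_i\|_{M_i}^2=\sum_{i=0}^m\big(\|\bar h_i\|_{A_i}^2-\|\bar h_{i+1}\|_{A_i}^2\big)\le2\sum_{i=0}^m\bar h_i^\top M_i^{1/2}e_i .$$
Cauchy–Schwarz gives $\sum_i\|\bar h_i\|_{M_i}^2\le4\sum_i\|e_i\|_2^2$. Taking expectations proves (c). ∎

### A.3 Proof of Theorem 4

Let $k=\lfloor(100\epsilon)^{-2}\rfloor$, so that $1\le k\le d/2$. Place $\lfloor d/(2k)\rfloor$ disjoint copies of the complete bipartite graph $K_{k,k}$ on the coordinates. The stream has $n=\lfloor\log_2(\kappa/d^2)\rfloor=\Omega(\ln\kappa)$ phases. Phase $j\in\{0,\dots,n-1\}$ presents $2^j|x_u-x_v|$ for every edge $uv$. The stream is valid because
$$F_m(x)\le(1+2^nk\sqrt d)\|x\|_2\le\kappa\|x\|_2 .$$

Fix a phase $j$ and a copy, and let $w_{uv}$ be the weights that its edges receive in this phase. Let $x$ have entries $\pm1$ on the copy and $0$ elsewhere. Up to the end of phase $j$, we have $F_t(x)\le2^{j+2}k^2$. Applying (1) at both ends of the phase gives
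$$\Big|\sum_{u,v}(w_{uv}-1)(1-x_ux_v)\Big|\le8\epsilon k^2 .$$
Flipping the signs on one side and subtracting, we get $|\sum_{u,v}(w_{uv}-1)x_ux_v|\le8\epsilon k^2$ for all choices of signs.

Let $n_u\le k$ be the number of zero weights at the left vertex $u$, and suppose that $\sum_un_u\ge k^2/2$. Choose the signs on the right at random and those on the left optimally. Khintchine's inequality, $\mathbb E|\sum_vc_vx_v|\ge\|c\|_2/\sqrt2$, gives
$$8\epsilon k^2\ge\sum_u\sqrt{n_u/2}\ge\sum_u\frac{n_u}{\sqrt{2k}}\ge\frac{k^{3/2}}{2\sqrt2}.$$
This contradicts $\epsilon\sqrt k\le1/100$. So every copy keeps at least $k^2/2$ edges in every phase, for a total of $\Omega(ndk)=\Omega(d\ln\kappa/\epsilon^2)$. ∎

## B Omitted Details for Section 4

*Proof of Theorem 5.* We check the three conditions of Theorem 1, ignoring zero rows. Condition 1 holds because $\phi_t^\top g$ has variance $r_t^2$.

**Condition 2.** For $x\ne0$, let $v_t=\phi_t^\top x/r_t$. Then $|v_t|\le\|x\|_{A_{t-1}}$ and $\tau_t|v_t|^p\le N_t(x)^p$. By concavity of $u\mapsto u^{p/2}$,
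$$\|x\|_{A_t}^p\le\|x\|_{A_{t-1}}^p+\|x\|_{A_{t-1}}^{p-2}\,\tau_tv_t^2\le\|x\|_{A_{t-1}}^p+N_t(x)^p .$$
Hence $\|x\|_{A_t}^p\le F_t(x)$ and $A_m\preceq\kappa^2I_d$. Since $\det A_t/\det A_{t-1}=1+\tau_t\ge e^{\tau_t/2}$, we get $\sum_t\tau_t\le4d\ln(d\kappa)\le\Lambda$.

**Condition 3.** Fix a witness, so that $|v_i|\le1$ and $\sum_i\tau_i|v_i|^p\le1$. Let $k_i=\phi_i^\top h_i/r_i$, so that $x^\top M_ih_i=\tau_iv_ik_i$. By Lemma 1(b), there is $\lambda_0=O(\sqrt L)$ with $\mathbb E[(|k_i|-\lambda_0)_+\mid\xi_{<i}]\le1/\Lambda$. The rows with $|v_i|>\eta$ therefore contribute
$$\mathbb E\sum_{i:|v_i|>\eta}\tau_iv_ik_i\le\lambda_0\,\mathbb E\sum_{i:|v_i|>\eta}\tau_i|v_i|+\mathbb E\sum_i\tau_i(|k_i|-\lambda_0)_+\le\lambda_0\eta^{1-p}+1 .$$

The other rows satisfy $\sum_{i:|v_i|\le\eta}\tau_iv_i^2\le\eta^{2-p}$. Also, $\tau_i\,\mathbb E[k_i\mid\xi]^2=\|\bar h_i\|_{M_i}^2$. Conditioning on $\xi$, and then applying Cauchy–Schwarz and Lemma 1(c), gives
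$$\mathbb E\sum_{i:|v_i|\le\eta}\tau_iv_ik_i\le\eta^{1-p/2}\sqrt{8\,\mathcal I(\eta)} .$$

Substitute both bounds into Lemma 1(a) and multiply by $\eta^{p-1}\le1$. With $y=\eta^p\mathcal I(\eta)$, we obtain $2y\le3+\lambda_0+\sqrt{8y}$. Hence $y=O(L)$, which is condition 3. ∎

## C Auxiliary Lemmas

**Lemma 6 (Gaussian concentration).** *If $f:\mathbb R^d\to\mathbb R$ is $b$-Lipschitz, then $\Pr(f(z)>\mathbb Ef(z)+u)\le e^{-u^2/(2b^2)}$ for all $u\ge0$. Every seminorm $N$ is $2\,\mathbb EN(z)$-Lipschitz.*

*Proof.* The first statement is the classical Gaussian concentration inequality. For the second, any subgradient $y$ of $N$ satisfies $|y^\top z|\le N(z)$. Taking expectations gives $\sqrt{2/\pi}\,\|y\|_2\le\mathbb EN(z)$. ∎

**Lemma 7 (Pisier, 1989, Chapter 2).** *Let $X$ be a normed space of dimension at most $d$, let $f:\mathbb R^d\to X$ be measurable, and let $z,z'$ be independent standard Gaussian vectors. Then*
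$$\Big(\mathbb E_{z'}\big\|\mathbb E_z[f(z)\,z^\top z']\big\|_X^2\Big)^{1/2}\le O(\ln2d)\,\big(\mathbb E\|f(z)\|_X^2\big)^{1/2}.$$

**Lemma 8 (Duncan, 1970).** *Let $X$ be a bounded random vector, let $B$ be an independent standard Brownian motion, and let $Y(s)=sX+B(s)$. Then*
$$I(X;Y_{[0,1]})=\frac12\int_0^1\mathbb E\big\|X-\mathbb E[X\mid Y_{[0,s]}]\big\|_2^2\,ds .$$
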